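\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tm}{T_{\min}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{Step #1.} \textbf{#2.}}

\title[Nonnegative control in the minimal time]{Nonnegative control of one-dimensional semilinear heat equations in the minimal time: uniqueness and the law of the impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a semilinear heat equation on an interval, with a time-independent, globally Lipschitz $C^1$ nonlinearity and nonnegative Dirichlet controls at one or both ends. The target is a steady state, positive at the controlled ends, which is assumed to be reachable in some time.

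We prove that exactly one nonnegative measure reaches the target in the minimal time, although the problem is not convex. It is an infinite sum of Dirac masses accumulating only at the final time, as Pighin and Zuazua conjectured from simulations. Both this control and the minimal time are characterized by counting the sign changes of the state.

Finally, the impulses obey a universal law. At each controlled end, the $k$-th impulse occurs at distance $\sim\ell^2/(4\pi k)$ from the final time and has mass $\sim\bar u\,\ell^2/(4\pi k^2)$, whatever the nonlinearity and the initial datum. Here $\ell$ is the length of the interval divided by the number of controls, and $\bar u$ is the value of the target at that end.
\end{abstract}

\maketitle

\section{Introduction}

The heat equation can be driven to a steady state in any positive time by a boundary control. This is no longer true if the control has to be nonnegative, as is natural for a temperature or a density. Loh\'eac, Tr\'elat and Zuazua \cite{LTZ1} showed that a positive minimal time then appears, and that it is attained by a measure.

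For linear systems, much is known about this measure. In finite dimension, and for a real spectrum, it is unique and is a finite sum of Dirac masses \cite{LTZ2}. For linear heat equations on an interval, Loh\'eac \cite{Lo} proved that the minimal time is attained by a countable sum of Dirac masses.

The semilinear problem was introduced by Pighin and Zuazua \cite{PZ}. They obtained constrained controllability in large time and, for several classes of nonlinearities, the positivity of the minimal time. What happens \emph{at} the minimal time was left open. Their simulations for the nonlinearity $\sin(\pi y)$ suggest that the target is still reached, and by a sum of Dirac masses \cite[Section 6.2]{PZ}. They ask for a proof of controllability in the minimal time and for optimality conditions \cite[Sections 7.1 and 7.2]{PZ}.

The linear tools do not apply. There is no moment problem, the admissible controls do not form a convex set, and the linearized equation has a potential which is merely bounded, so that its solutions need not be analytic in time.

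The purpose of this paper is to solve the problem in one space dimension, for globally Lipschitz nonlinearities and steady targets. We prove the conjectured sparsity, uniqueness, and a necessary and sufficient condition for global optimality. We also determine the asymptotic times and masses of the impulses.

\subsection{Statement of the main results}
Let $\Gamma=\{0\}$ or $\Gamma=\{0,L\}$, and let $|\Gamma|$ be the number of its points. We consider
\begin{equation}\label{state}
\begin{cases}
y_t-y_{xx}+f(x,y)=0&\text{in }(0,T)\times(0,L),\\
y=u\mathbf 1_\Gamma&\text{on }(0,T)\times\{0,L\},\\
y(0,\cdot)=y_0&\text{in }(0,L).
\end{cases}
\end{equation}
The following assumptions are in force throughout the paper.
\begin{itemize}
\item[(H1)] $f\in C^1([0,L]\times\R)$ and $|\partial_yf|\le M$.
\item[(H2)] The target $\bar y$ is a steady state of \eqref{state} whose control satisfies $\bar u_a>0$ for every $a\in\Gamma$. The initial datum $y_0\in L^2(0,L)$ is different from $\bar y$.
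\item[(H3)] The minimal time
\[
\Tm=\inf\{T>0:\ y(T)=\bar y\text{ for some bounded }u\ge0\}
\]
is finite.
\end{itemize}
Sufficient conditions for (H3) are given in \cite[Theorems 1.2 and 1.3]{PZ}. For instance, it holds for all $y_0$ when $\inf\partial_yf>-\pi^2/L^2$.

\subsubsection{Uniqueness and sparsity}
From now on a \emph{control} is a nonnegative finite measure $u=(u_a)_{a\in\Gamma}$ on $\Sigma_T=[0,T]\times\Gamma$. It \emph{steers} $y_0$ to $\bar y$ in time $T$ if the right limit $y(T^+)$, defined in Section \ref{s:prelim}, equals $\bar y$. An \emph{impulse train} on $[0,T)$ is a control which has no mass at time $T$ and is a finite sum of Dirac masses on $[0,t]\times\Gamma$ for every $t<T$.

\begin{theorem}[Controllability in the minimal time]\label{thm:main}
Assume (H1)--(H3). Then $\Tm>0$, and no control steers $y_0$ to $\bar y$ in a shorter time. Moreover:
\begin{enumerate}
\item exactly one control $u^*$ steers $y_0$ to $\bar y$ in time $\Tm$;
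\item $u^*$ is an impulse train on $[0,\Tm)$;
\item if $u^n$ steers $y_0$ to $\bar y$ in time $T_n$ and $T_n\to\Tm$, then $u^n\rightharpoonup u^*$ weakly$^*$.
\end{enumerate}
\end{theorem}

\subsubsection{An optimality criterion}
For an impulse train $u$ and a set of times $J$, let $n(u;J)$ be the number of atoms of $u$ in $J\times\Gamma$. Set
\[
I(u;t)=2\,n(u;(0,t))+\begin{cases}|\Gamma|&\text{if $u$ has an atom at time }0,\\0&\text{otherwise.}\end{cases}
\]
For a continuous function $g$ on $(0,L)$, let $Z(g)$ be its number of sign changes after a minus sign has been placed at each controlled end. When $y$ is driven by an impulse train, $y(t)-\bar y$ is negative near $\Gamma$. Thus $Z(y(t)-\bar y)$ is simply the number of times the state crosses the target.

\begin{theorem}[Alternation criterion]\label{thm:alt}
Assume (H1)--(H3) and let $T>0$.
\begin{enumerate}
\item $T<\Tm$ if and only if some finite, possibly zero, impulse train $u$ on $[0,T)$ satisfies $Z(y(T)-\bar y)>I(u;T)$.
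\item Let $u$ be an impulse train on $[0,T)$ steering $y_0$ to $\bar y$ in time $T$. Then $T=\Tm$ and $u=u^*$ if and only if
\[
Z(y(t)-\bar y)>I(u;t)\qquad\text{for all }t\in(0,T).
\]
\end{enumerate}
\end{theorem}

The criterion involves no adjoint state. With $u=0$, part (1) is the lower bound for $\Tm$ given by the comparison principle. The theorem says that, once finitely many impulses are allowed, such lower bounds become exact.

\subsubsection{The law of the impulses}
Let $\ell=L/|\Gamma|$.

\begin{theorem}[Universal law]\label{thm:law}
Assume (H1)--(H3) and let $a\in\Gamma$. Then $u^*_a=\sum_{k\ge1}m_k\delta_{t_k}$ has infinitely many atoms $t_1<t_2<\cdots$, and, as $k\to\infty$,
\[
\frac1{\Tm-t_{k+1}}-\frac1{\Tm-t_k}\longrightarrow\frac{4\pi}{\ell^2},
\qquad
\frac{m_k}{t_{k+1}-t_k}\longrightarrow\bar u_a .
\]
In particular,
\[
\Tm-t_k\sim\frac{\ell^2}{4\pi k},\qquad m_k\sim\frac{\bar u_a\,\ell^2}{4\pi k^2}.
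\]
\end{theorem}

\begin{remark}
In the example of \cite[Section 6.2]{PZ} one has $L=1$, $\Gamma=\{0,1\}$, $f=\sin(\pi y)$, $y_0\equiv1$ and $\bar y\equiv2$. Assumption (H3) holds because $|\partial_yf|\le\pi<\pi^2$. By uniqueness the two boundary controls coincide, and
\[
\Tm-t_k\sim\frac1{16\pi k},\qquad m_k\sim\frac1{8\pi k^2}.
\]
\end{remark}

\begin{remark}
The Liouville transformation reduces $y_t-(Ay_x)_x+by_x+f(x,y)=0$, with smooth $A(x)>0$ and $b(x)$, to \eqref{state}. The three theorems then hold with $\ell=|\Gamma|^{-1}\int_0^LA^{-1/2}dx$.
\end{remark}

The proofs combine the following ingredients.
\begin{itemize}
\item \textit{Sturm's principle} \cite{Ma,An}. The difference of two solutions solves a linear equation, and bounds on its sign changes do not depend on the potential. This replaces convexity.
\item \textit{Approximation by finitely many terminal conditions}, which is also the route of \cite{LTZ1,Lo} in the linear case. We carry over to the nonlinear equation the counting arguments of the Markov--Krein theory of Chebyshev systems \cite{KS}. Nodal counts with finitely many terminal conditions were recently used by L\"u and Wang \cite{LW} for the unconstrained control of the cubic heat equation.
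\item \textit{An estimate with a critical weight near the final time.} The weight is the one used by Dard\'e and Ervedoza \cite{DE} for the free heat equation. We absorb the nonlinearity by means of the Appell transform \cite{Wi} and of a Green function familiar from inverse scattering \cite{ABF}.
\item \textit{Band-limited test functions} of Beurling--Selberg type \cite{Va}.
\end{itemize}
For linear $f$, Theorem \ref{thm:main} overlaps with \cite{Lo}. A control with infinitely many switches was constructed in \cite{Ch} for a linear tracking problem with a specially chosen target.

\subsection{Orientation}
The paper is divided as follows:
\begin{itemize}
\item Section \ref{s:prelim}: measure controls and sign changes;
\item Section \ref{s:exist}: construction of an optimal impulse train;
\item Section \ref{s:unique}: proof of Theorems \ref{thm:main} and \ref{thm:alt};
\item Section \ref{s:law}: proof of Theorem \ref{thm:law};
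\item Section \ref{s:open}: conclusions and open problems;
\item Appendix: proofs of the auxiliary lemmas.
\end{itemize}

\section{Measure controls and sign changes}\label{s:prelim}

Set $w=y-\bar y$, $w_0=y_0-\bar y$, $v=u-\bar u\,dt$ and $F(x,w)=f(x,\bar y+w)-f(x,\bar y)$. Then
\begin{equation}\label{weq}
w_t-w_{xx}+F(x,w)=0,\qquad w=v\mathbf 1_\Gamma\ \text{ on }\{0,L\}.
\end{equation}
The target is now $0$. Once it is reached, it is maintained by $u=\bar u$. The difference $d$ of two solutions, and in particular $w$ itself, solves
\begin{equation}\label{lin}
d_t-d_{xx}+c(t,x)d=0,\qquad |c|\le M,
\end{equation}
and its boundary data are the difference of the two controls.

Let $S(t)$ be the Dirichlet heat semigroup, and let $K_a(t,x)\ge0$ be the Poisson kernel of the end $a$. Solutions of \eqref{weq}, and likewise of \eqref{lin}, are defined by
\begin{equation}\label{mild}
w(t)=S(t)w_0+\sum_{a\in\Gamma}\int_{[0,t)}K_a(t-s)\,dv_a(s)-\int_0^tS(t-s)F(\cdot,w(s))\,ds .
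\end{equation}
With $e_j=\sin(j\pi x/L)$, the right limit $w(t^+)$ is defined through its Fourier coefficients:
\[
(w(t^+),e_j)=(w(t),e_j)+\frac{j\pi}{L}\big(v_0(\{t\})-(-1)^jv_L(\{t\})\big),
\]
where $v_L=0$ if $L\notin\Gamma$. Letting $j\to\infty$ along even and odd integers, we see that
\begin{equation}\label{dipole}
w(t)\in L^2\text{ and }w(t^+)=0\quad\Longrightarrow\quad w(t)=0\text{ and there is no atom at time }t.
\end{equation}
The same holds for \eqref{lin}. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Equation \eqref{mild} has a unique solution in $L^1(0,T;L^2)$. It is continuous for $t>0$, $0<x<L$. If $u=0$ on $(t_1,t_2)$, then $w\in C((t_1,t_2];C^1[0,L])$.
\item Let $u^n$ be controls on $\Sigma_{T_n}$, with $T_n\to T$ and $u^n\rightharpoonup u$ weakly$^*$. Then $w^n\to w$ in $L^1(L^2)$ and $(w^n(T_n^+),e_j)\to(w(T^+),e_j)$. If all $u^n$ vanish near $t_0>0$, then $w^n(t_0)\to w(t_0)$ in $C^1[0,L]$.
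\item If $(w(T^+),e_1)=0$, then $u(\Sigma_T)\le C$, uniformly for $T$ bounded.
\item If $T>0$ and $w(T^+)=0$, then $u([T-\tau,T]\times\Gamma)\le C\tau$ for $0<\tau\le T$.
\end{enumerate}
Statements (1) and (2) also hold for \eqref{lin} with signed boundary measures.
\end{lemma}

We use three known results.
\begin{itemize}
\item[(K1)] \cite[Lemma 8.3]{PZ}. For each $\tau>0$, every $w_0\in L^2$ can be driven to $0$ in time $\tau$ by boundary data with $\|v\|_\infty\le C_\tau\|w_0\|_{L^2}$. In particular, $u=\bar u+v\ge0$ if $w_0$ is small.
\item[(K2)] \cite{LM} and \cite[Theorems C and D]{An}. Let $d\not\equiv0$ solve \eqref{lin} on an open time interval. Suppose that, at each end, $d$ either vanishes identically, or is continuous and never vanishes. Then $d(t)$ has finitely many zeros for every $t$, and in particular $d(t)\not\equiv0$. Outside a discrete set of times, all zeros of $d(t)$ in $[0,L]$ are simple. (The mixed case follows by odd reflection.)
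\item[(K3)] The functions $e_1,\dots,e_N$ form a Chebyshev system on $(0,L)$. Hence a nonzero continuous function orthogonal to them changes sign at least $N$ times \cite{KS}.
\end{itemize}

We order the parabolic boundary of a rectangle by going down its left side, then along its base, then up its right side. This also orders $\Sigma_T$. A \emph{pattern} is a finite word in the signs $+$ and $-$. A function or measure on an ordered set \emph{fits} a pattern if the set can be cut into consecutive intervals, one for each letter, on which it has the corresponding weak sign. The intervals may be empty or reduced to points.

\begin{lemma}[Sturm's principle]\label{lem:sturm}
Let $d$ solve \eqref{lin} on $[t_0,t_1)$, with $d(t_0)\in L^2$ and with measures as boundary data. If the data on the parabolic boundary fit a pattern, then so does $d(t_1)$.
\end{lemma}

We will use this principle in two forms.

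\begin{lemma}\label{lem:count}
\begin{enumerate}
\item Let $w,w'$ be solutions with controls $u,u'$, and let $d=w-w'$. If $d(t_0)\in L^2$ and $u$ is a finite sum of Dirac masses on $[t_0,t_1)$, then
\begin{equation}\label{up}
Z(d(t_1))\le Z(d(t_0))+2\,n(u;[t_0,t_1)).
\end{equation}
If $t_0=0$ and $d(0)=0$, then
\begin{equation}\label{up0}
Z(d(t_1))\le I(u;t_1).
\end{equation}
\item Let $d$ solve \eqref{lin} on $[t_0,T]$, with $d(t_0)\in L^2$, $d(T^+)\ne0$ and $(d(T^+),e_j)=0$ for $j\le N$. Then every pattern fitted by its data on $[t_0,T]$ has at least $N$ sign changes.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The measure $u-u'$ is nonpositive away from the atoms of $u$. Each atom therefore adds the letters $+-$ to the pattern, which gives \eqref{up}. If $d(0)=0$, the base and the atoms at time $0$ can be covered by a single letter $+$. This letter costs one sign change if $\Gamma=\{0\}$, and two if $\Gamma=\{0,L\}$.

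(2) Continue $d$ beyond $T$ with $c=0$ and zero boundary data. Then $d(T+1)$ is nonzero and orthogonal to $e_1,\dots,e_N$. Apply (K3) and Lemma \ref{lem:sturm}.
\end{proof}

\section{Construction of an optimal impulse train}\label{s:exist}

In this section we only use that $w_0\in L^2\setminus\{0\}$ and that some control steers $w_0$ to $0$.

For $N\ge1$, let $T_N$ be the least $T\ge0$ for which some control on $\Sigma_T$ gives
\[
(w(T^+),e_j)=0,\qquad j=1,\dots,N.
\]
The minimum exists by Lemma \ref{lem:basic}(2),(3). Let $u^N$ be a control attaining it, and $w^N$ its state.

The sequence $T_N$ is nondecreasing and is bounded by every steering time. Let $T_*$ be its limit. Along a subsequence, $u^N\rightharpoonup u^*$, and $u^*$ steers $w_0$ to $0$ in time $T_*$. Thus $T_*$ is the least steering time, and $T_*>0$ by \eqref{dipole}. From now on $N$ is so large that $T_N>0$.

\subsection{Finitely many terminal conditions}

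\begin{proposition}\label{prop:finite}
The control $u^N$ is a finite sum of Dirac masses, and
\begin{equation}\label{index}
I(u^N;T_N)+n(u^N;\{T_N\})\le N-1 .
\end{equation}
\end{proposition}

\begin{proof}
Suppose the contrary.

\step{1}{Alternating points}
There are points $p_0<\dots<p_N$ of $\Sigma_{T_N}$, marked alternately $+$ and $-$, such that the $+$ points lie in the support of $u^N$. This is clear if the support is infinite. If it is finite, mark the atoms $+$, keeping only one of the two corners at time $0$ if both are atoms. Insert a $-$ point between any two consecutive $+$ points, and at each extremity of $\Sigma_{T_N}$ which is not an atom. This produces $I(u^N;T_N)+n(u^N;\{T_N\})+1\ge N+1$ points, of which we keep the first $N+1$.

\step{2}{The linearized system}
Take $c=\partial_yf(x,\bar y+w^N)$ in \eqref{lin}. For a measure $\nu$ on $\Sigma_{T_N}$, let $E(\nu)\in\R^N$ be the first $N$ coefficients of $d(T_N^+)$, where $d$ has boundary data $\nu$ and $d(0)=0$.

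Let $\nu=\sum a_j\delta_{p_j}\ne0$. The corresponding $d(T_N^+)$ is not zero. Indeed, by \eqref{dipole} the solution is nonzero right after the last atom, and it remains so by (K2). If $E(\nu)=0$, Lemma \ref{lem:count}(2) then shows that all the $a_j$ are nonzero and alternate in sign.

Consequently, the space of linear relations between the $N+1$ vectors $E(\delta_{p_j})$ has dimension one, and it is spanned by a strictly alternating sequence. Put $\epsilon_j=-1$ at the $+$ points and $\epsilon_j=1$ at the $-$ points. Then the vectors $\epsilon_jE(\delta_{p_j})$ are the vertices of a simplex with $0$ in its interior.

At the $-$ points set $\nu_j=\delta_{p_j}$. At the $+$ points let $\nu_j$ be the restriction of $u^N$ to a small neighbourhood of $p_j$, normalized to have mass one. If these neighbourhoods are small enough, the vectors $\epsilon_jE(\nu_j)$ have the same property. So there is a continuous, positively homogeneous map $\alpha:\R^N\to[0,\infty)^{N+1}$ with
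\[
\sum_j\alpha_j(z)\epsilon_jE(\nu_j)=z .
\]

\step{3}{Reduction of the time}
For small $z$, the measure $u_z=u^N+\sum\alpha_j(z)\epsilon_j\nu_j$ is nonnegative. For $T\le T_N$, move all its mass in $(T,T_N]$ to time $T$, and let $\mathcal M(T,z)$ be the first $N$ coefficients of the resulting $w(T^+)$. The map $\mathcal M$ is continuous by Lemma \ref{lem:basic}(2).

The difference between the states of $u_z$ and $u^N$ solves \eqref{lin} with a potential that converges to $c$, boundedly and in measure, as $z\to0$. By dominated convergence in \eqref{mild},
\[
\mathcal M(T_N,z)=z+o(|z|).
\]
Hence there are $r>0$ and $T<T_N$ such that $|z-\mathcal M(T,z)|\le r$ for $|z|\le r$. By Brouwer's theorem, $\mathcal M(T,z)=0$ for some $z$. This contradicts the definition of $T_N$.
\end{proof}

By Lemma \ref{lem:basic}(1), $w^N(T_N)$ is continuous up to the boundary, with value $-\bar u_0\neq0$ at $x=0$. By \eqref{dipole}, $w^N(T_N^+)\ne0$. Therefore Lemma \ref{lem:count}(2) applies to $w^N-w'$ whenever $w'(T_N^+)=0$. This yields the inequality on which uniqueness will rest.

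\begin{lemma}\label{lem:key}
Let $t\in(0,T_N)$ be a time at which $u^N$ has no atom. Let $w'$ be a solution on $[t,T_N]$ with a nonnegative control, with $w'(t)\in L^2\cap C(0,L)$ and $w'(T_N^+)=0$. Then
\[
Z(w^N(t)-w'(t))\ge I(u^N;t)+1 .
\]
\end{lemma}

\begin{proof}
The data of $w^N-w'$ on $[t,T_N]$ fit a pattern with
\[
Z(w^N(t)-w'(t))+2\,n(u^N;(t,T_N))+n(u^N;\{T_N\})
\]
sign changes. This number is at least $N$. Subtract \eqref{index}.
\end{proof}

\subsection{Passage to the limit}

\begin{proposition}\label{prop:train}
For each $t_1<T_*$, the numbers $n(u^N;[0,t_1])$ are bounded. Consequently, $u^*$ is an impulse train on $[0,T_*)$.
\end{proposition}

\begin{proof}
Fix $t_1<t_2<t_3<T_*$ and a small $\eta>0$. Choose a sine polynomial $p$ with $\|w_0-p\|_{L^2}\le\eta$. Let $J\subset[0,t_1]$ be an interval of length at most $\eta$.

We build a comparison solution $w'$ with initial datum $w_0-p$. On $[0,t_2]$ its control $u'$ is $0$ on $J$ and $\bar u$ elsewhere, so that $\|w'(t_2)\|_{L^2}\le C\eta$. If $\eta$ is small enough, independently of $J$, then (K1) brings $w'$ to $0$ at time $t_3$ with $u'\ge0$. Afterwards we take $u'=\bar u$.

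Let $T_N>t_3$. The measure $u^N-u'$ is nonnegative on $J$, so on each side all the atoms in $J$ are covered by one letter $+$. Lemma \ref{lem:count}(2) gives
\[
N\le Z(p)+2\,n(u^N;[0,T_N]\setminus J)+4 .
\]
On the other hand, \eqref{index} implies $2\,n(u^N;[0,T_N])\le N+3$. Thus $2\,n(u^N;J)\le Z(p)+7$. Finitely many such intervals cover $[0,t_1]$, which proves the bound.

The limit $u^*$ is therefore a finite sum of Dirac masses on each $[0,t]$ with $t<T_*$. It has no atom at $T_*$, by Lemma \ref{lem:basic}(4).
\end{proof}

After a diagonal extraction, the atom times of $u^N$ accumulate in $[0,T_*)$ only on a locally finite set $A$. This set contains the atom times of $u^*$. Let $w$ be the state of $u^*$. For $t\in(0,T_*)\setminus A$ we have
\begin{equation}\label{limit}
w^N(t)\to w(t)\ \text{ in }C^1[0,L],\qquad \liminf_NI(u^N;t)\ge I(u^*;t).
\end{equation}
The first claim is Lemma \ref{lem:basic}(2). For the second, distinct atoms of $u^*$ are approached by distinct atoms of $u^N$, and an atom close to time $0$ contributes at least $|\Gamma|$ to $I$.

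\section{Uniqueness and the optimality criterion}\label{s:unique}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\step{1}{$T_*=\Tm$}
Clearly $T_*\le\Tm$. Given $\varepsilon>0$, extend $u^*$ by $\bar u$ after $T_*$. Approximate this control weakly$^*$ by bounded nonnegative functions equal to $\bar u$ after $T_*+\varepsilon$. The corresponding states at time $T_*+2\varepsilon$ tend to $0$ in $L^2$. By (K1), $\Tm\le T_*+3\varepsilon$.

\step{2}{Replacing the tail of a competitor}
Let $u'$ be any control steering $w_0$ to $0$ in time $T_*$, with state $w'$. For almost every $t_1\in(0,T_*)$ we have $t_1\notin A$ and $w'(t_1)\in L^2$. Fix such a $t_1$.

By the minimality of $T_*$, the state $w'(t_1)$ is nonzero and its least steering time is $T_*-t_1$. By Section \ref{s:exist}, this time is attained by an impulse train. Let $u''$ be equal to $u'$ on $[0,t_1)$ and to this train on $[t_1,T_*)$, and let $w''$ be its state. Choose $t_2>t_1$ such that $(t_1,t_2)$ contains no point of $A$ and no atom time of $u''$.

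\step{3}{Counting sign changes}
On $(t_1,t_2)$, the difference $d=w-w''$ has zero boundary values. Suppose that $d\not\equiv0$ there. By (K2) there is $t\in(t_1,t_2)$ such that all zeros of $d(t)$ in $[0,L]$ are simple.

Let $\varepsilon_N=T_*-T_N$. Since the equation is autonomous, $w''(\cdot+\varepsilon_N)$ is a solution which reaches $0$ at time $T_N$. Lemma \ref{lem:key} gives
\[
Z\big(w^N(t)-w''(t+\varepsilon_N)\big)\ge I(u^N;t)+1 .
\]
For large $N$ the function on the left vanishes at both ends, and it converges to $d(t)$ in $C^1[0,L]$. It thus has the same sign pattern as $d(t)$. By \eqref{limit},
\[
Z(d(t))\ge I(u^*;t)+1 .
\]
But $d(0)=0$, so \eqref{up0} gives $Z(d(t))\le I(u^*;t)$. This is a contradiction.

\step{4}{Conclusion}
We have shown that $d\equiv0$ on $(t_1,t_2)$. Hence $d(t_1^+)=0$, and $w(t_1)=w'(t_1)$ by \eqref{dipole}. Thus $w=w'$ almost everywhere. The equations for the first two Fourier coefficients give $u'=u^*$ on $[0,T_*)$, and neither control has an atom at $T_*$. Together with Proposition \ref{prop:train}, this proves (1) and (2). Statement (3) follows from (1) and Lemma \ref{lem:basic}(2),(3).
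\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alt}]
\step{1}{The optimal control alternates}
By (K2), there is a dense set of times $t\in(0,\Tm)\setminus A$ at which $w(t)$ has only simple zeros. At such times, Lemma \ref{lem:key} with $w'=0$, combined with \eqref{limit}, gives
\begin{equation}\label{alt}
Z(w(t))-I(u^*;t)\ge1 .
\end{equation}
By \eqref{up} with $w'=0$, the left-hand side is nonincreasing in $t$. So \eqref{alt} holds for every $t\in(0,\Tm)$.

\step{2}{No train alternates from $\Tm$ on}
Let $t\ge\Tm$. Let $u$ be a finite impulse train on $[0,t)$, with state $\widetilde w$. Extend $w$ by $0$ after $\Tm$. By \eqref{up0},
\[
Z(\widetilde w(t))=Z(\widetilde w(t)-w(t))\le I(u;t).
\]

These two steps prove (1). In (2), necessity is Step 1. Conversely, the criterion and Step 2 force $T\le\Tm$. Then $T=\Tm$ and $u=u^*$ by Theorem \ref{thm:main}.
\end{proof}

\section{The law of the impulses}\label{s:law}

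We write $T=\Tm$ and $u=u^*$, and we extend $w$ by $0$ after $T$. By symmetry it suffices to treat the end $a=0$.

If $\Gamma=\{0\}$, we extend $w$ oddly about $x=L$ and set $F(2L-x,w)=-F(x,-w)$. In both cases $w$ now solves the equation on $(0,2\ell)$. By Lemma \ref{lem:basic}(4), its boundary data $v_0$ at $x=0$ and $v_1$ at $x=2\ell$ satisfy
\begin{equation}\label{mass}
|v_i|([T-\tau,T])\le C\tau .
\end{equation}

We use the notation
\[
\sigma=\frac1{T-t},\qquad \rho=e^{\sigma x(x-2\ell)/4},\qquad \langle r\rangle=1+|r|,\qquad h=\frac{4\pi}{\ell^2},\qquad\omega_*=\frac{2\pi}h=\frac{\ell^2}2 .
\]
With $\sigma_k=1/(T-t_k)$, define
\[
\mu=\sum_k\sigma_k^2m_k\,\delta_{\sigma_k}.
\]
We will show that far translates of $\mu$ approach the Dirac comb $\bar u_0h\sum_j\delta_{jh}$. The proof has two parts:
\begin{enumerate}
\item $\mu-\bar u_0\,d\sigma$ has, asymptotically, no frequencies in $(-\omega_*,\omega_*)$;
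\item the atoms of $\mu$ are, asymptotically, at distance at least $h$ from each other.
\end{enumerate}

\subsection{Two linear estimates}
A direct computation gives the Appell identity: if $U=\sigma^{1/2}e^{\pm\sigma x^2/4}\Theta(\sigma,X)$ with $X=\sigma x$, then
\begin{equation}\label{appell}
(\pm\partial_t-\partial_x^2)U=\sigma^{5/2}e^{\pm\sigma x^2/4}(\pm\partial_\sigma-\partial_X^2)\Theta .
\end{equation}
Let $t_*<T$ be such that $\sigma_*=1/(T-t_*)\ge1$. On $Q=(t_*,T)\times(-\ell,3\ell)$ we introduce the norms
\[
\|g\|_\pm=\sup_Q\sigma^{1/2}\rho^{\mp1}|g|,\qquad \tn{R}_\pm=\|R\|_\pm+\|\sigma^{-1}R_x\|_\pm .
\]
The next two lemmas are proved in the Appendix.

\begin{lemma}[Right inverses with the critical weight]\label{lem:green}
There are linear operators $\G_\pm$, commuting with the reflection $x\mapsto2\ell-x$, such that $(\pm\partial_t-\partial_x^2)\G_\pm g=g$ in $Q$ and the following holds.
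\begin{enumerate}
\item $\tn{\G_\pm g}_\pm\le C_0\sigma_*^{-1}\|g\|_\pm$, where $C_0$ depends only on $\ell$.
\item If $s\ge2\sigma_*$, $\gamma>0$ and
\[
|g|\le\sigma^{1/2}\rho^{\pm1}\langle\sigma-s\rangle^{-2}e^{-\gamma\sigma\operatorname{dist}(x,\{0,2\ell\})},
\]
then $\tn{\G_\pm g}_\pm\le C_\gamma/s$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:half}
Let $\omega_1>\omega_*$. There are $b>\ell$ and $C$ with the following property. If $|p(r)|\le\langle r\rangle^{-2}$ and $\hat p=0$ on $(-\omega_1,\omega_1)$, then the bounded solution of $\Theta_r=\Theta_{XX}$ on $\R\times(0,\infty)$ with $\Theta(\cdot,0)=p$ satisfies
\[
|\Theta(r,X)|\le C\langle r\rangle^{-2}e^{-bX/2}.
\]
\end{lemma}

The left-hand side of \eqref{alt} is a nonincreasing positive integer, finite by (K2). It is therefore constant near $T$. We fix $t_*$, not an atom time, such that $C_0M/\sigma_*\le1/2$ and
\begin{equation}\label{noloss}
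Z(w(t'))=Z(w(t))+2\,n(u;[t,t'))\qquad\text{for }t_*\le t<t'<T .
\end{equation}

\subsection{The spectral gap}

\begin{proposition}\label{prop:gap}
We have $\sup_s\mu([s,s+1])<\infty$. Let $\mu_\infty$ be a vague limit of the translates $\mu(\cdot+s)$ as $s\to\infty$. Then
\begin{equation}\label{gap}
\int\phi\,d\mu_\infty=\bar u_0\int\phi\,dr
\end{equation}
for every continuous real $\phi$ with $|\phi|\le C\langle r\rangle^{-2}$ and $\operatorname{supp}\hat\phi\subset[-\omega_*,\omega_*]$.
\end{proposition}

\begin{proof}
\step{1}{An adjoint wave packet}
Assume first that $\hat\phi\in C_c^\infty(-\omega_*,\omega_*)$, and set
\[
\Phi(r,X)=\frac1{2\pi}\int\hat\phi(\omega)e^{i\omega r}\,\frac{\sinh(X\sqrt{-i\omega})}{\sqrt{-i\omega}}\,d\omega .
\]
The quotient is entire in $\omega$. We have $\Phi_r+\Phi_{XX}=0$, $\Phi(r,0)=0$ and $\Phi_X(r,0)=\phi(r)$. Since $|\mathrm{Re}\sqrt{-i\omega}|=\sqrt{|\omega|/2}<\ell/2$ on the support of $\hat\phi$, two integrations by parts give
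\[
|\Phi|+|\Phi_X|\le C\langle r\rangle^{-2}e^{bX/2}\qquad(X\ge0)
\]
for some $b\in(0,\ell)$. For large $s$, put
\[
\psi=(s\sigma)^{1/2}e^{-\sigma x^2/4}\Phi(\sigma-s,\sigma x).
\]
By \eqref{appell}, $\psi_t+\psi_{xx}=0$. Moreover $\psi(t,0)=0$, and for $0\le x\le2\ell$,
\begin{equation}\label{psi}
|\psi|+\sigma^{-1}|\psi_x|\le C(s\sigma)^{1/2}\langle\sigma-s\rangle^{-2}\rho^{-1}e^{-(\ell-b)\sigma x/2}.
\end{equation}
Finally, since $dt=\sigma^{-2}d\sigma$,
\[
\Lambda(s):=\int_{t_*}^T\psi_x(t,0)\,dv_0=\int_{\sigma_*}^\infty\Big(\frac s\sigma\Big)^{1/2}\phi(\sigma-s)\,(d\mu-\bar u_0\,d\sigma).
\]
We claim that $\Lambda(s)=O(s^{-1/2})$.

\step{2}{Duality}
It suffices to prove the claim with $w$ replaced by $w(\cdot+\varepsilon)$, uniformly for small $\varepsilon>0$. Indeed, $\psi_x(\cdot,0)$ is continuous on $[t_*,T]$, so we can then let $\varepsilon\to0$. The shifted function still solves an equation \eqref{lin}, satisfies \eqref{mass}, and is bounded in $L^1$ and, at time $t_*$, in $L^2$. We may thus assume that $w$ vanishes near $t=T$.

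Let $\chi(x)$ be smooth, equal to $1$ on $[0,b+\ell]$ and to $0$ near $2\ell$. Testing \eqref{lin} with $\chi\psi$ gives
\[
\Lambda(s)=-\int w\chi\psi\big|_{t=t_*}dx-\iint w(\chi''\psi+2\chi'\psi_x)+\iint wg,
\]
where $g=c\chi\psi\mathbf 1_{(0,2\ell)}$. On the support of $\chi'$, the exponential factor in \eqref{psi} equals $e^{\sigma x(2b-x)/4}$, which is exponentially small in $\sigma$. Also $\langle\sigma-s\rangle^{-2}\le C\sigma^2s^{-2}$. So the first two terms are $O(s^{-3/2})$.

\step{3}{The potential term}
Extend $w$ oddly, and $c$ evenly, across $x=0$ and $x=2\ell$. Then
\[
w_t-w_{xx}+cw=-2v_0\,\delta_0'+2v_1\,\delta_{2\ell}'\qquad\text{in }Q .
\]
By Lemma \ref{lem:green} and \eqref{psi}, the equation $\zeta=\G_-(g-c\zeta)$ has a solution with $\tn\zeta_-\le Cs^{-1/2}$. It satisfies $-\zeta_t-\zeta_{xx}+c\zeta=g$. The functions $\zeta$ and $\zeta_x$ are continuous and $\zeta_t+\zeta_{xx}$ is locally bounded, so $\zeta$ is an admissible test function after mollification.

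Let $\tilde\chi\in C_c^\infty(-\ell,3\ell)$ be equal to $1$ on $[-\ell/2,5\ell/2]$. Testing with $\tilde\chi\zeta$, we obtain
\begin{align*}
\iint wg={}&2\int\zeta_x(t,0)\,dv_0-2\int\zeta_x(t,2\ell)\,dv_1\\
&+\int w\tilde\chi\zeta\big|_{t=t_*}dx+\iint w(\tilde\chi''\zeta+2\tilde\chi'\zeta_x).
\end{align*}
At $x=0$ and $x=2\ell$ we have $\rho=1$, hence $|\zeta_x|\le Cs^{-1/2}\sigma^{1/2}$. By \eqref{mass}, $\int\sigma^{1/2}d|v_i|\le C$. On the support of $\tilde\chi'$, the weight $\rho^{-1}$ is exponentially small in $\sigma$. All four terms are therefore $O(s^{-1/2})$, and the claim follows.

\step{4}{Conclusion}
Choosing $\phi\ge0$ with $\phi(0)>0$, we get $\sup_s\mu([s,s+1])<\infty$. Since $(s/\sigma)^{1/2}\le C\langle\sigma-s\rangle^{1/2}$, we can then pass to the limit in $\Lambda(s)\to0$. This gives \eqref{gap} when $\hat\phi\in C_c^\infty(-\omega_*,\omega_*)$.

For general $\phi$, apply this to $\phi((1-\eta)r)\,\phi_0(\eta r)$, where $\phi_0$ is real, $\phi_0(0)=1$ and $\hat\phi_0\in C_c^\infty(-\omega_*/2,\omega_*/2)$. Then let $\eta\to0$, using dominated convergence.
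\end{proof}

In particular $\mu_\infty\ne0$, so $u_0$ has infinitely many atoms.

\subsection{Separation of the impulses}

\begin{proposition}\label{prop:sep}
$\liminf_k(\sigma_{k+1}-\sigma_k)\ge h$.
\end{proposition}

\begin{proof}
Fix $0<h_1<h_2<h$ and let $J=[-h_1/2,h_1/2]$. For every large $s$ we construct a small solution $W$ of the nonlinear equation which reaches $0$ at time $T$, and whose control is nonnegative and vanishes for $\sigma\in s+J$. We then show that two impulses in the interior of this window would contradict \eqref{noloss}.

\step{1}{Solutions of the heat equation}
Choose $\eta>0$ with $\omega_1:=2\pi/h_2-\eta>\omega_*$. Choose a Schwartz function $\beta\ge0$ with $\operatorname{supp}\hat\beta\subset[-\eta,\eta]$ and
\begin{equation}\label{beta}
\sup_{|r|\ge h_2/2}\beta\le(1-\delta)\min_J\beta,\qquad\min_J\beta>0,
\end{equation}
for some $\delta>0$. A sufficiently wide dilate of $|\hat\varphi|^2$ will do, where $\varphi\ge0$ is an even bump function, because $|\hat\varphi|^2$ has a strict, nondegenerate global maximum at $0$.

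For $\theta\in C(J)$, let $q_\theta$ be the $h_2$-periodic function with mean zero which equals $\theta/\beta$ on $J$ and is constant on the rest of the period. The Fourier transform of $\beta q_\theta$ vanishes on $(-\omega_1,\omega_1)$. Let $\Theta_\theta$ be the half-line solution with boundary value $\beta q_\theta$, and set
\[
W_\theta=(\sigma/s)^{1/2}e^{\sigma x^2/4}\,\Theta_\theta(\sigma-s,\sigma x),\qquad0\le x\le2\ell .
\]
If $\Gamma=\{0\}$, we replace $W_\theta(t,x)$ by $W_\theta(t,x)-W_\theta(t,2\ell-x)$. The function $W_\theta$ solves the heat equation by \eqref{appell}, and it is linear in $\theta$. By Lemma \ref{lem:half}, for some $\gamma>0$,
\begin{equation}\label{Wtheta}
|W_\theta|\le C\|\theta\|_\infty s^{-1/2}\sigma^{1/2}\rho\,\langle\sigma-s\rangle^{-2}e^{-\gamma\sigma\operatorname{dist}(x,\{0,2\ell\})}.
\end{equation}

\step{2}{Solutions of the nonlinear equation}
By Lemma \ref{lem:green}(1) and the contraction principle, the equation
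\[
R=-\G_+\big(\mathbf 1_{(0,2\ell)}F(x,W_\theta+R)\big)
\]
has a unique solution $R_\theta$ of finite norm, and $R_0=0$. By Lemma \ref{lem:green}(2), \eqref{Wtheta} and the Lipschitz bound on $F$,
\[
\tn{R_\theta-R_{\theta'}}_+\le Cs^{-3/2}\|\theta-\theta'\|_\infty .
\]
The function $W=W_\theta+R_\theta$ solves the nonlinear equation on $(t_*,T)\times(0,2\ell)$. If $\Gamma=\{0\}$, it is odd about $x=\ell=L$, and so it vanishes there. It is bounded by a multiple of $\rho$, hence $W(t)\to0$ in $L^2$ as $t\to T$. We extend it by $0$ after $T$.

Its value at the left end is
\[
W(t,0)=(\sigma/s)^{1/2}(\beta q_\theta)(\sigma-s)+D_\theta(\sigma).
\]
Here $D_\theta$ is continuous and collects $R_\theta$ and the reflected term. It satisfies $D_0=0$ and
\[
\|D_\theta-D_{\theta'}\|_\infty\le Cs^{-3/2}\|\theta-\theta'\|_\infty .
\]
If $\Gamma=\{0,L\}$, the value of $W$ at the right end is $O(s^{-3/2}\|\theta\|_\infty)$.

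\step{3}{Switching the control off}
For large $s$, the contraction principle in $C(J)$ gives a solution of
\[
(1+r/s)^{1/2}\theta(r)+D_\theta(s+r)=-\bar u_0,\qquad r\in J,
\]
and $\theta=-\bar u_0+o(1)$ as $s\to\infty$. With this $\theta$, the control $u'_0=\bar u_0+W(\cdot,0)$ vanishes for $\sigma\in s+J$.

Elsewhere we have $u_0'=\bar u_0+(\beta q_\theta)(\sigma-s)+o(1)$ uniformly, because $|(\sigma/s)^{1/2}-1|\le|\sigma-s|/s$. Outside the translates of $J$ by $h_2\mathbb Z$, $q_\theta$ is positive. On the translates other than $J$ itself, \eqref{beta} gives $|\beta q_\theta|\le(1-\delta)\|\theta\|_\infty$. Hence $u_0'\ge0$ for large $s$. If the right end is controlled, the control there is positive as well.

\step{4}{Conclusion}
Using (K2), fix $t_0\in(t_*,T)$, not an atom time, such that $w(t_0)$ has only simple zeros. As $s\to\infty$, $W$ tends to $0$ uniformly for $t$ near $t_0$. By interior parabolic estimates, it also does so in $C^1_{\rm loc}(0,2\ell)$. Since $w(t_0)$ is nonzero at the controlled ends,
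\[
Z\big(w(t_0)-W(t_0+\varepsilon)\big)=Z(w(t_0))
\]
for all large $s$ and all small $\varepsilon>0$.

Suppose that $\sigma_{k+1}-\sigma_k<h_1$ for some large $k$, and take $s=(\sigma_k+\sigma_{k+1})/2$. For small $\varepsilon$, the control of $W(\cdot+\varepsilon)$ at $x=0$ vanishes on $[t_k,t_{k+1}]$. In the boundary data of $d=w-W(\cdot+\varepsilon)$, the two impulses $t_k,t_{k+1}$ are then covered by a single letter $+$. For $t'<T$ close to $T$ we have $d(t')=w(t')$, and Lemma \ref{lem:sturm} gives
\[
Z(w(t'))\le Z(w(t_0))+2\,n(u;[t_0,t'))-2 .
\]
This contradicts \eqref{noloss}. Since $h_1<h$ was arbitrary, the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}
Take any sequence of indices $k\to\infty$. By Propositions \ref{prop:gap} and \ref{prop:sep}, along a subsequence $\mu(\cdot+\sigma_k)\to\mu_\infty$ vaguely, and the sets $\{\sigma_j-\sigma_k\}_j$ converge locally to a set $P$. This set contains $0$ and $\operatorname{supp}\mu_\infty$, and its points are at least $h$ apart.

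\step{1}{There is no gap longer than $h$}
The function
\[
\phi(r)=\frac{\cos^2(\pi r/h)}{h^2/4-r^2}
\]
and its translates are admissible in \eqref{gap}. It is nonpositive for $|r|\ge h/2$, and its zeros are the points of $h/2+h\mathbb Z$. Poisson summation over these points gives $\int\phi=0$.

Suppose that $\mu_\infty$ vanishes on an interval longer than $h$. Then, for all $r_0$ in a small interval, $\phi(\cdot-r_0)\le0$ on $\operatorname{supp}\mu_\infty$. By \eqref{gap}, $\operatorname{supp}\mu_\infty\subset r_0+h/2+h\mathbb Z$ for all these $r_0$. This is impossible, since $\mu_\infty\ne0$.

Consecutive points of $\operatorname{supp}\mu_\infty$ are thus exactly $h$ apart. It follows that $\operatorname{supp}\mu_\infty=P=h\mathbb Z$.

\step{2}{The masses}
Applying \eqref{gap} to $\phi(r)=\sin^2(\pi r/h)/(\pi r/h)^2$, we find $\mu_\infty(\{0\})=\bar u_0h$. The limits do not depend on the subsequence, so
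\[
\sigma_{k+1}-\sigma_k\to h,\qquad\sigma_k^2m_k\to\bar u_0h .
\]
Hence $\sigma_k\sim hk$ and $t_{k+1}-t_k=(\sigma_{k+1}-\sigma_k)/(\sigma_k\sigma_{k+1})\sim h/\sigma_k^2$. All the assertions of the theorem follow.\qed

\section{Conclusions and open problems}\label{s:open}

On an interval, for a time-independent globally Lipschitz nonlinearity and a reachable steady target with positive controls, the minimal time problem has a unique solution. This solution is an infinite impulse train, it is recognized by counting sign changes, and its final regime depends only on $\ell$ and $\bar u$. The following cases are not covered.

\subsection{Superlinear nonlinearities}
A boundary impulse produces a state of size $t^{-1}$ in a layer of width $\sqrt t$. Its $p$-th power is integrable against the distance to the boundary only if $p<2$. For absorption terms with $p\ge2$, one therefore expects a different kind of optimal control.

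\subsection{Time-dependent equations and targets}
Translations in time are used in the proof of uniqueness and in Proposition \ref{prop:sep}. We do not know whether the results hold without this invariance.

\subsection{Several space dimensions}
Lemma \ref{lem:sturm} has no analogue in general domains, and our method gives no information on the support of a minimal time control there.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:basic}}
(1) Since $\|K_a(t)\|_{L^2}\le Ct^{-3/4}$, the boundary term in \eqref{mild} belongs to $L^1(0,T;L^2)$. Existence and uniqueness follow by Picard iteration. The regularity statements are local parabolic estimates for \eqref{lin}, in the interior or near a part of the boundary where the data are constant.

(2) Extend the controls by zero to a common time interval. Approximate $K_a$ in $L^1(L^2)$ by continuous $L^2$-valued kernels with compact support in $t>0$. This shows that $K_a*u_a^n\to K_a*u_a$ in $L^1(L^2)$, and Gronwall's lemma gives $w^n\to w$.

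The coefficient $(w^n(T_n^+),e_j)$ involves $u^n$ only through integrals of the continuous function $e^{-j^2\pi^2(T_n-s)/L^2}$ and through $w^n$, so it converges. The convergence in $C^1$ follows from local estimates for $w^n-w$.

(3) Let $\underline w$ be the state for $u=0$. It is bounded in $L^2$ on bounded time intervals, and in $L^\infty$ on compact subintervals of $(0,\infty)$. The difference $w-\underline w$ solves \eqref{lin} with zero initial datum and boundary data $u\ge0$. By comparison,
\begin{equation}\label{comp}
w(t)-\underline w(t)\ge e^{-Mt}\sum_{a\in\Gamma}\int_{[0,t)}K_a(t-s)\,du_a(s).
\end{equation}
Test with $e_1$, use $(K_a(t),e_1)=(\pi/L)e^{-\pi^2t/L^2}$, and let $t\downarrow T$.

(4) Continue with $u=\bar u$, so that $w=0$ after $T$. Evaluate \eqref{comp} at time $T+\tau$ and at the point $x$ at distance $\sqrt\tau$ from $a$. The left-hand side is bounded. For small $\tau$, the method of images gives $K_a(t,x)\ge1/(C\tau)$ for $\tau\le t\le2\tau$. This proves the estimate.\qed

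\subsection{Proof of Lemma \ref{lem:sturm}}
This is the classical argument, see \cite{Ma}. Assume first that the data are continuous on the parabolic boundary, so that $d$ is continuous on the closed rectangle. Let $x_1<\dots<x_m$ be interior points at which $d(t_1)$ has strictly alternating signs.

By the maximum principle, the component of $\{d\ne0\}$ containing $(t_1,x_i)$ meets the parabolic boundary. So $(t_1,x_i)$ is joined to that boundary by an arc on which $d$ keeps a strict sign. Consecutive arcs are disjoint. By the Jordan curve theorem, their endpoints are ordered like the $x_i$. Every alternating word displayed by $d(t_1)$ is therefore a subword of the given pattern, and this means that $d(t_1)$ fits it.

General data can be approximated by continuous data fitting the same pattern, in $L^2$ on the base and weakly$^*$ on the sides. To do so, smooth the finitely many pieces of constant sign, displacing them slightly so that their supports are disjoint and remain ordered. By Lemma \ref{lem:basic}(2) and interior estimates, the solutions converge at the points $(t_1,x_i)$. The strict signs at these points persist, and the conclusion follows.\qed

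\subsection{Proof of Lemma \ref{lem:green}}
\step{1}{The Green function}
Let $\kappa=\ell/2$ and $\xi=\sigma(x-\ell)$. We look for $\G_\pm g$ in the form $\sigma^{1/2}\rho^{\pm1}V(\sigma,\xi)$. By \eqref{appell}, centred at $x=\ell$, the equation becomes
\[
(\pm\partial_\sigma-\partial_\xi^2-\kappa^2)V=H,\qquad H=\sigma^{-5/2}\rho^{\mp1}g .
\]
We extend $H$ by zero outside $\{\sigma>\sigma_*,\ |\xi|<2\ell\sigma\}$. Define $G(r,\xi)$ through its Fourier transform in $\xi$:
\[
\hat G(r,\lambda)=e^{-r(\lambda^2-\kappa^2)}\big(\mathbf 1_{\{r>0,\,|\lambda|>\kappa\}}-\mathbf 1_{\{r<0,\,|\lambda|<\kappa\}}\big).
\]
This is a real fundamental solution of $\partial_r-\partial_\xi^2-\kappa^2$, and it is even in $\xi$. We set
\[
V(\sigma)=\int_{\sigma_*}^\infty G(\pm(\sigma-r))*H(r)\,dr .
\]
From $|\hat G|\le e^{-|r|\,|\lambda^2-\kappa^2|}$ we obtain
\[
\|G(r)\|_\infty+\|G_\xi(r)\|_\infty\le C|r|^{-1},\qquad
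\|G(r)\|_2+\|G_\xi(r)\|_2\le C\big(|r|^{-3/4}+|r|^{-1/2}\big).
\]
We use the second bound for $r\in[\sigma/2,2\sigma]$. For the other values of $r$ we use the first one, together with $|\sigma-r|\ge\sigma/2$ and $\|H(r)\|_1\le Cr^{1/2}\|H(r)\|_2$. Setting $\|H(r)\|_2=0$ for $r<\sigma_*$, we get
\begin{equation}\label{V}
\begin{split}
|V|+|V_\xi|\le{}&C\int_{\sigma/2}^{2\sigma}\big(|\sigma-r|^{-3/4}+|\sigma-r|^{-1/2}\big)\|H(r)\|_2\,dr\\
&+\frac C\sigma\int_{\sigma_*}^\infty r^{1/2}\|H(r)\|_2\,dr .
\end{split}
\end{equation}
The integrals below are finite, so $V$ is well defined and solves the equation. It is continuous, as is $V_\xi$, by interior regularity. Finally,
\[
\tn{\G_\pm g}_\pm\le C\sup_{\sigma\ge\sigma_*}\sigma\,(|V|+|V_\xi|).
\]

\step{2}{The two estimates}
In case (1), $|H|\le\sigma^{-3}\|g\|_\pm$, so $\|H(r)\|_2\le Cr^{-5/2}\|g\|_\pm$. The two terms of \eqref{V} are bounded by $C\sigma^{-2}\|g\|_\pm$ and $C(\sigma\sigma_*)^{-1}\|g\|_\pm$, respectively.

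In case (2), $\|H(r)\|_2\le C_\gamma r^{-2}\langle r-s\rangle^{-2}$. The second term of \eqref{V} is at most $C\sigma^{-1}s^{-3/2}$. The first is at most $C\sigma^{-2}$ if $\sigma\ge s/4$, and at most $C\sigma^{-3/2}s^{-2}$ if $\sigma<s/4$. In all cases $\sigma(|V|+|V_\xi|)\le C/s$.\qed

\subsection{Proof of Lemma \ref{lem:half}}
We have $\Theta(\cdot,X)=P_X*p$, where $P_X$ is a probability density with $\hat P_X(\omega)=e^{-X\sqrt{i\omega}}$. Fix $\omega_2\in(\omega_*,\omega_1)$ and $b\in(\ell,\sqrt{2\omega_2})$. Let $\vartheta\in C_c^\infty(-\omega_1,\omega_1)$ be equal to $1$ on $[-\omega_2,\omega_2]$. Since $\vartheta\hat p=0$, we may replace $P_X$ by the kernel $\tilde P_X$ whose Fourier transform is $(1-\vartheta)\hat P_X$.

Because $\mathrm{Re}\sqrt{i\omega}=\sqrt{|\omega|/2}$, there is $\delta>0$ such that
\[
\big|\partial_\omega^j\big((1-\vartheta)\hat P_X\big)\big|\le C_j|\omega|^{-j}e^{-bX/2}e^{-\delta X\sqrt{|\omega|}}\,\mathbf 1_{\{|\omega|\ge\omega_2\}} .
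\]
Taking $j=4$ gives $|\tilde P_X(r)|\le Cr^{-4}e^{-bX/2}$. Taking $j=0$ gives $\|\tilde P_X\|_\infty\le Ce^{-bX/2}$ for $X\ge1$. For $X\le1$ we use $\|\tilde P_X\|_1\le1+\|\check\vartheta\|_1$. Altogether,
\[
\int\langle r\rangle^2|\tilde P_X(r)|\,dr\le Ce^{-bX/2},
\]
and the lemma follows from $\langle r-r'\rangle^{-2}\le\langle r\rangle^{-2}\langle r'\rangle^2$.\qed

\end{document}
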